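\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Recovering time-dependent bactericidal potency\\ from total cell counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a birth and death model for a homogeneous bacterial population whose
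division and death rates are unknown functions of time. Only the total number
of live and dead cells at the end of the incubation is observed, with the
log-normal error of quantitative PCR. Assuming that division does not stop
before the end, we prove that the law of this measurement determines the joint
law of the live and the detected dead cells. If all dead cells are detected and
the two rates do not vanish together, it determines both rates up to a change
of clock. We also find the exact cost of the recovery, under complete
detection, known calibration and a fixed known inoculum. For uniformly positive
rates with $r \geq 1$ bounded derivatives the minimax error from $N$
measurements has order $(\log\log N/\log N)^{r+1}$. This holds for the mean
live count, for the time--kill curve up to a change of clock, and, if net
growth crosses zero linearly in the concentration, for the minimal inhibitory
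concentration (MIC). In regular parametric submodels we obtain asymptotically
normal estimators with error of order $N^{-1/2}$.
\end{abstract}

\section{Introduction}

The potency of an antibiotic is defined through the bacteria that stay alive.
Quantitative PCR (qPCR), however, counts genomes, and a dead cell has a genome
too. Whether the live population can be inferred from such counts is therefore
a basic question about the method.

Bogdanov et al.~\cite{BKSV} put the question in the framework of branching
processes. In their Galton--Watson model a cell dies, rests or divides, with
the same probabilities in each generation, and the observation is the cycle
threshold (Ct) value
\begin{equation} \label{eq:C}
C = a - \log_2 Z + \varepsilon .
\end{equation}
Here $Z$ is the final number of live and dead cells, $a$ is a calibration
constant, and $\varepsilon$ is an independent $N(0,\sigma_\varepsilon^2)$
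error. They point out that the mean of $Z$ does not determine the growth rate
of the live population. After excluding resting cells and choosing a
two-parameter dose response curve, they estimate the minimal inhibitory
concentration (MIC) from the average Ct values.

The effect of a drug is seldom constant during an experiment. The drug has to
enter the cells, it decays, and the bacteria pass through a lag phase. In this
paper we take the continuous-time counterpart of the model in \cite{BKSV}, and
let the division and death rates be arbitrary integrable functions of time.
There are then two unknown functions, while each well still yields one number,
measured at one time.

We show that the law of this number suffices. If division does not stop before
the measurement, the law of $C$ determines the joint law of the live and the
detected dead cells (Theorem \ref{thm:id}). This is so even if $a$,
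$\sigma_\varepsilon$ and the inoculum are unknown, and an unknown fraction of
the dead genomes is lost. If none is lost and the rates do not vanish together,
the law of $C$ determines both rates up to a change of clock. In contrast, the
law of the final \emph{live} count depends on the rates only through two
numbers, see Kendall \cite{Kendall}. Thus it is the dead cells that record the
history of the culture.

Next we determine how many wells are needed, assuming complete detection, known
calibration and a fixed known inoculum. For uniformly positive rates with
$r \geq 1$ bounded derivatives the minimax error is of exact order
$(\log\log N/\log N)^{r+1}$ (Theorem \ref{thm:rate}), with or without the
measurement error. The same order holds for the MIC if net growth crosses zero
linearly (Theorem \ref{thm:mic}). On the other hand, every regular parametric
model for the rates admits a $\sqrt N$-consistent, asymptotically normal
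estimator (Theorem \ref{thm:par}).

The cumulative size of a birth and death process was already studied in
\cite{Kendall}. Closest to our setting is the work of Avan et al.~\cite{Avan},
who reduced the joint generating function of births and deaths under
time-dependent rates to a linear $2\times 2$ system. These papers compute the
law from the rates. In the opposite direction, Huynh et al.~\cite{Huynh}
separate birth from death using time series of population sizes. Louca and
Pennell \cite{Louca} showed that even the dated genealogy of the survivors does
not identify time-dependent rates; see Hohmann \cite{Hohmann} for the role of
time changes. Dieselhorst and Stadler \cite{DS} restore identifiability by
adding the number of hidden births along each branch. We know of no earlier
result that recovers arbitrary rates from a single total count, nor of minimax
rates for this problem.

Our starting point is that the generating function of $Z$ is given by the
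characteristic function of a Krein string, and that the live cells form a point
mass at the end of the string. Identification then rests on Krein's uniqueness
theorem. Strings have long been used for inverse local times (Knight
\cite{Knight}, Kotani and Watanabe \cite{KW}), and Sturm--Liouville equations
describe integrals of squared Bessel processes (Pitman and Yor \cite{PY}). For
the rates of convergence we need a sharp stability estimate, which is proved
here. Results such as those of Marletta and Weikard \cite{MW} start from
finitely many eigenvalues on a known interval, whereas our data are moments of
$\log Z$, and the length of the interval is unknown.

Section \ref{sect:model} introduces the model and the strings, and Section
\ref{sect:id} deals with identification. Estimation at one concentration is the
subject of Section \ref{sect:est}, and the MIC that of Section \ref{sect:mic}.
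All proofs are in the Appendix.

\section{The theoretical model} \label{sect:model}

Time is scaled so that the incubation period is $[0,1]$. The population starts
from $x_0 \geq 1$ live cells. Independently of the others, a cell alive at time
$t$ divides at rate $b(t)$ and dies at rate $d(t)$, where $b$ and $d$ are
nonnegative and integrable. We call $(b,d)$ a \emph{schedule}. A cell that dies
at time $t$ is detected at time 1 with probability $\gamma(t)$, independently
of everything else, where $\gamma$ is measurable. Let $X$ be the number of live
cells and $Y$ the number of detected dead cells at time 1. We observe
\eqref{eq:C} with $Z = X+Y$ and $\sigma_\varepsilon \geq 0$, and put
$C = \infty$ if $Z = 0$. Complete detection, $\gamma \equiv 1$, corresponds to
\cite{BKSV}.

For one initial cell the mean number of live cells, and of live and dead cells
together, at time $t$ are
\[
m(t) = \exp \int_0^t (b-d), \qquad \mu(t) = 1 + \int_0^t b\, m .
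\]
We call $m$ the \emph{time--kill curve}. Let $g$ be the generating function of
$Z$ for one initial cell, so that $\E s^Z = g(s)^{x_0}$. Throughout,
$\lambda = 1-s$.

By a \emph{string} we mean a finite nonzero measure $\fm$ on $[0,\infty)$ with
compact support. For $\lambda > 0$ let $\varphi$ and $\psi$ solve
\[
\varphi(x) = 1 + \lambda \int_{[0,x]} (x-z) \varphi(z)\, \fm(\mathrm{d} z),
\quad
\psi(x) = x + \lambda \int_{[0,x]} (x-z) \psi(z)\, \fm(\mathrm{d} z).
\]
The \emph{characteristic function} of the string is
$h(\lambda; \fm) = \lim_{x \to \infty} \psi(x)/\varphi(x)$. We use the
following part of Krein's theorem, see \cite{DM, KW}: \emph{the function
$h(\cdot\,; \fm)$ determines $\fm$, and it has the form
$h_\infty + \int_{[0,\infty)} (\lambda + z)^{-1} \varsigma(\mathrm{d} z)$ with
a constant $h_\infty \geq 0$ and a positive measure $\varsigma$.}

Our strings come in parametrized form. For nonnegative integrable functions
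$\alpha, \beta$ on $[0,1]$ put $x(t) = \int_0^t \alpha$,
$y(t) = \int_0^t \beta$, and let $\Phi(t) = \Phi(t,\lambda)$ solve
\begin{equation} \label{eq:Phi}
\Phi' = A \Phi, \qquad
A = \begin{pmatrix} 0 & \alpha \\ \lambda \beta & 0 \end{pmatrix},
\qquad \Phi(0) = I .
\end{equation}
Then $\Phi$ is entire in $\lambda$, and $\det \Phi = 1$. Let $\fn$ be the image
of the measure $\beta(t) \dd t$ under $x$, and let $L = x(1)$. Consider the
string $\fn + \omega \delta_L$, $\omega > 0$. Integrating \eqref{eq:Phi} twice
shows that the first row of $\Phi(t)$ is $(\varphi(x(t)), \psi(x(t)))$. Beyond
$L$ the functions $\varphi, \psi$ are affine, with slopes given by the row
$(\lambda \omega, 1) \Phi(1)$. Hence
\begin{equation} \label{eq:h}
h(\lambda; \fn + \omega \delta_L) =
\frac{\lambda \omega \Phi_{12}(1) + \Phi_{22}(1)}
{\lambda \omega \Phi_{11}(1) + \Phi_{21}(1)} .
\end{equation}

The model has two such representations. The first serves for identification,
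the second for estimation.

\begin{lemma} \label{lem:string}
{\rm (i)} Let $\alpha = b/m$ and $\beta = \gamma d\, m$. If $x_0 = 1$, then for
$s_1 \in [0,1)$ and $s_2 \in [0,1]$
\begin{equation} \label{eq:joint}
1 - \E s_1^X s_2^Y =
\frac{1}{h\big(1; (1-s_2) \fn + (1-s_1) m(1) \delta_L \big)} .
\end{equation}
In particular, $1 - g(s) = 1/h(\lambda; \fn + m(1) \delta_L)$.

{\rm (ii)} Let $\gamma \equiv 1$, $\alpha = d/m$ and $\beta = b\, m$. Put
$T = \Phi(1,\lambda)$ and $\Delta = T_{21} + T_{22}$. Then for $|s| \leq 1$ we
have $|\Delta| \geq 1$ and $g(s) = s\, T_{22}/\Delta$.
\end{lemma}

For $s_2 = 1$ formula \eqref{eq:joint} involves only $L$ and $m(1)$, which is
Kendall's result on the live count.

\section{Identification of the live population} \label{sect:id}

We assume that division does not stop before the measurement, that is
\begin{equation} \label{eq:div}
\int_t^1 b > 0 \quad \text{for all } t < 1 .
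\end{equation}
An initial lag phase with $b = 0$ is allowed. The condition cannot be dropped:
if $b = 0$ on $[t,1]$ and $\gamma \equiv 1$, then deaths after $t$ change $X$
but not $Z$.

Two schedules \emph{differ by a change of clock} if there is an increasing
homeomorphism $\chi$ of $[0,1]$ such that
\[
\int_0^t b = \int_0^{\chi(t)} \tilde b, \qquad
\int_0^t d = \int_0^{\chi(t)} \tilde d, \qquad t \in [0,1].
\]
Here and later a tilde marks the quantities of a second model. Under complete
detection such schedules have the same string, hence the same $g$.

\begin{theorem} \label{thm:id}
Consider two sets of parameters $(b, d, \gamma, x_0, a, \sigma_\varepsilon)$,
both satisfying \eqref{eq:div}, for which $C$ has the same law.

{\rm (i)} They have the same $x_0$, $a$ and $\sigma_\varepsilon$, and the same
joint law of $(X,Y)$.

{\rm (ii)} If in both models $\gamma \equiv 1$ and $b + d > 0$ almost
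everywhere, then the schedules differ by a change of clock.
\end{theorem}

By (i), the law of the Ct value decides whether the mean live population has
grown or shrunk. Under the assumptions of (ii) it gives $\int_0^1 b$ and
$\int_0^1 d$ separately, so it tells a drug that slows division from one that
kills. It also gives the whole curve traced by $(\mu(t), m(t))$.

\section{Estimation of the time--kill curve} \label{sect:est}

In this section and the next $\gamma \equiv 1$, and $x_0$, $a$ and
$\sigma_\varepsilon \geq 0$ are fixed and known. Fix an integer $r \geq 1$ and
$\Lambda \geq 3$. Let $\cF$ be the class of schedules such that
$b, d \geq 1/\Lambda$, and $b$, $d$ and their weak derivatives up to order $r$
are bounded by $\Lambda$. Since the clock cannot be recovered, we measure the
error by
\[
\dist\big( (b,d), (\tilde b, \tilde d) \big) = \inf_\chi \sup_t
\big( |m(t) - \tilde m(\chi(t))| + |\mu(t) - \tilde \mu(\chi(t))| \big),
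\]
where $\chi$ runs over the increasing homeomorphisms of $[0,1]$. This distance
is at least $|m(1) - \tilde m(1)|$.

Let $C_1, \ldots, C_N$ be independent measurements. The estimator in
\cite{BKSV} uses the first of the moments
\[
\nu_j = \E (\log Z)^j, \qquad j = 1, 2, \ldots,
\]
and we use a slowly growing number of them. The noise is removed by Hermite
polynomials, as for Gaussian mixtures in Wu and Yang \cite{WY}. Put
$H_j(u) = \E (u + \ii \varepsilon \log 2)^j$ and
\[
\widehat \nu_j = \frac{1}{N} \sum_{i=1}^N H_j\big( (a - C_i) \log 2 \big).
\]
If $\varepsilon'$ is an independent copy of $\varepsilon$, then
$\E(-\varepsilon + \ii \varepsilon')^k = 0$ for $k \geq 1$ by rotational
symmetry, so $\widehat \nu_j$ is unbiased. Let
$n = \lfloor \log N / (20 \log\log N) \rfloor$, and let
$(\widehat b, \widehat d) \in \cF$ minimize
$\max_{j < n} |\nu_j - \widehat \nu_j|$ up to an error $n^{-6n}/3$. It can be
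chosen from a fixed finite subset of $\cF$, hence measurably.

The next two statements describe how much $n$ moments reveal. Constants denoted
by $K$, and those in $O(\cdot)$, depend only on $r$, $\Lambda$, $x_0$,
$\sigma_\varepsilon$, and may change from line to line.

\begin{proposition} \label{prop:upper}
If $n \geq 2$ and two schedules in $\cF$ satisfy
$|\nu_j - \tilde \nu_j| \leq n^{-6n}$ for all $j < n$, then their distance is
at most $K n^{-r-1}$.
\end{proposition}

\begin{proposition} \label{prop:lower}
There are $\eta > 0$ and $n_0$ with the following property. For $n \geq n_0$
and $|\delta| \leq \eta n^{-r-1}$ there is a schedule in $\cF$, measurable in
$\delta$, such that
\[
|\log m(1) + 2 \delta| \leq |\delta| ,
\]
and for one initial cell the law of $Z$ is within $K n^{-n/2}$ in total
variation of its law under $b = d \equiv 1$.
\end{proposition}

Together they give the minimax rate. Write
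\[
\rho_N = \left( \frac{\log\log N}{\log N} \right)^{r+1} .
\]

\begin{theorem} \label{thm:rate}
For all large $N$
\[
\sup_{\cF} \E \dist\big( (\widehat b, \widehat d), (b,d) \big) \leq K \rho_N ,
\]
while every estimator $\widehat m$ based on $C_1, \ldots, C_N$ satisfies
\[
\sup_{\cF} \E |\widehat m - m(1)| \geq \rho_N / K .
\]
Thus $\rho_N$ is the minimax rate both for the curve and for its endpoint.
\end{theorem}

The theorem includes $\sigma_\varepsilon = 0$, so the slow rate is not caused
by the measurement error. It disappears once the time dependence is described
by finitely many parameters.

Let $\Theta \subset \R^k$ be compact, and let
$\theta \mapsto (b_\theta, d_\theta)$ be a continuously differentiable map from
a neighborhood of $\Theta$ to pairs of positive functions in $C^1[0,1]$. We
call the model \emph{regular} if it contains no change of clock, in the
following sense.
\begin{itemize}
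\item[(a)] Schedules at distinct points of $\Theta$ do not differ by a change
of clock.
\item[(b)] At no point of $\Theta$ is the derivative of $(b_\theta, d_\theta)$
in a nonzero direction of the form $((\xi b_\theta)', (\xi d_\theta)')$ with
$\xi \in C^1[0,1]$, $\xi(0) = \xi(1) = 0$.
\end{itemize}
For example, $b(t) = \theta_1$, $d(t) = \theta_2 e^{-\theta_3 t}$ with
$\theta_1, \theta_2 > 0$ is a regular model for a decaying drug.

\begin{theorem} \label{thm:par}
In a regular model there is a finite $n$ such that
$\theta \mapsto (\nu_1, \ldots, \nu_n)$ is injective on $\Theta$, with
derivative of rank $k$ at each point. A measurable minimizer
$\widehat \theta \in \Theta$ of
$\sum_{j \leq n} (\nu_j(\theta) - \widehat \nu_j)^2$ is consistent, and if
$\theta$ is interior to $\Theta$, then $\sqrt N (\widehat \theta - \theta)$
converges in distribution to a centered normal vector.
\end{theorem}

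\section{The dependence on the antibiotic concentration} \label{sect:mic}

Now the schedule $(b_c, d_c)$ depends on the concentration $c$, which we
transform, for instance logarithmically, to range over $[-1/2, 1/2]$. The MIC
is the concentration $\vartheta$ at which the net growth $\log m_c(1)$ changes
sign. For rates constant in time this is the point of criticality, as in
\cite{BKSV}. Let $\cG$ be the class of measurable families
$c \mapsto (b_c, d_c) \in \cF$ for which there is
$\vartheta \in [-1/2, 1/2]$ with $m_\vartheta(1) = 1$ and
\begin{equation} \label{eq:cross}
\frac{1}{\Lambda} \leq \frac{\log m_c(1)}{\vartheta - c} \leq \Lambda,
\qquad c \neq \vartheta .
\end{equation}
No formula for the dose response curve is imposed. A \emph{design} chooses the
concentrations of $N$ wells, where each choice may depend on the earlier
measurements.

\begin{theorem} \label{thm:mic}
For all large $N$
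\[
\rho_N / K \leq \inf \sup_{\cG} \E |\widehat \vartheta - \vartheta|
\leq K \rho_N ,
\]
where the infimum is over all designs and estimators. The upper bound is
attained on a grid fixed in advance.
\end{theorem}

\section{Conclusion}

For a homogeneous birth and death population that keeps dividing, the law of
the qPCR measurement determines the law of the live count, whatever the time
course of the drug. The ambiguity of the mean noted in \cite{BKSV} is thus
resolved by the fluctuations between wells.

If only smoothness of the rates is known, this information is expensive. Under
the assumptions of Theorem \ref{thm:mic}, locating the MIC within $\delta$
requires $\log N$ to be of order $\delta^{-1/(r+1)} \log(1/\delta)$. Neither
exact counting nor an adaptive choice of concentrations changes this order,
whereas regular parametric models for the rates can be estimated at the usual
speed.

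Our results concern continuous time, so the model with discrete generations is
an analogue and not a special case. The constants in the upper bounds depend on
$x_0$, and we make no claim for large inocula with few replicates, as in the
experiments of \cite{BKSV}.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:string}]
Let $u(t)$ be the expectation of $s_1^X s_2^Y$ for the progeny of one cell
alive at time $t$. The backward equation is
\begin{equation} \label{eq:back}
-u' = b (u^2 - u) + d (1 - \gamma + \gamma s_2 - u), \qquad u(1) = s_1 .
\end{equation}

(i) The function $w = m(1-u)$ satisfies $w' = \alpha w^2 - (1-s_2) \beta$ and
$w(1) = \omega := (1-s_1) m(1)$. With $f = \exp(-\int_0^t \alpha w)$, the
column $(f, -wf)^\top$ solves the system in \eqref{eq:Phi} for $\lambda = 1$
and $(1-s_2)\beta$ in place of $\beta$. For this system, therefore,
$(\omega, 1) \Phi(1) (1, -w(0))^\top = 0$, which by \eqref{eq:h} is
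\eqref{eq:joint}. The formula for $g$ follows from
$h(1; \lambda \fm) = h(\lambda; \fm)$.

(ii) Let $s_1 = s_2 = s$, $0 < |s| \leq 1$, and put
\[
F(t) = \exp \int_t^1 b (1-u), \qquad Q = F u / s, \qquad P = m (F - Q).
\]
By \eqref{eq:back}, $Q' = -d (F-Q) = -\alpha P$. Since $F' = -b(F - sQ)$, also
$P' = -\lambda \beta Q$. Thus the row $(P,Q) \Phi$ is constant in $t$. As
$(P,Q)(1) = (0,1)$, we get $(P,Q)(0) = (T_{21}, T_{22})$. Hence
$\Delta = F(0)$ and $g = u(0) = s T_{22}/\Delta$. Finally, $|u| \leq 1$ gives
$|F(0)| \geq 1$. The case $s = 0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
(i) On the real line the law of $C$ is the convolution of
$N(0, \sigma_\varepsilon^2)$ with a nonzero discrete measure, the law of
$a - \log_2 Z$ on $\{ Z \geq 1 \}$. If the two variances differed, dividing the
Fourier transforms by the Gaussian factor of the smaller variance would show
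that a discrete measure has a density. So the variances agree, and $2^{-a} Z$
and $2^{-\tilde a} \tilde Z$ have the same law. Since $Z$ takes every integer
value $k \geq x_0$ with positive probability, the smallest gap in the support
of $2^{-a} Z$ is $2^{-a}$. Hence $a = \tilde a$ and
$g^{x_0} = \tilde g^{\tilde x_0}$.

Let $\fm = \fn + m(1) \delta_L$ be the string of Lemma \ref{lem:string}(i). By
\eqref{eq:h} and Krein's representation, $1 - g = 1/h$ is meromorphic in
$\lambda$, real on the real line, and has nonnegative imaginary part in the
upper half-plane. Such a function has only simple poles, and it is affine if it
has none. As $g$ is not affine, $x_0$ is the order of the poles of $g^{x_0}$.
Thus $x_0 = \tilde x_0$ and $g = \tilde g$. By Krein's theorem
$\fm = \tilde \fm$.

By \eqref{eq:div} we have $x(t) < L$ for $t < 1$, so $\fn$ is carried by
$[0,L)$. Therefore $L$ is the largest point of the support of $\fm$, the mass
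of $\fm$ at this point is $m(1)$, and the rest of $\fm$ is $\fn$. Now
\eqref{eq:joint} gives the law of $(X,Y)$.

(ii) The curves $(x,y)$ and $(\tilde x, \tilde y)$ are continuous injective
parametrizations, starting at the origin, of the graph of the distribution
function of $\fn$ on $[0,L]$ with its jumps filled in. Hence
$x = \tilde x \circ \chi$ and $y = \tilde y \circ \chi$ for an increasing
homeomorphism $\chi$. Both $m$ and $\tilde m \circ \chi$ solve
$m(t) = 1 + \int_0^t m^2 \dd x - y(t)$, so they agree by Gronwall's inequality.
It remains to note that $\int_0^t b = \int_0^t m \dd x$ and
$\int_0^t d = \int_0^t m^{-1} \dd y$.
\end{proof}

From now on $\alpha = d/m$ and $\beta = b\,m$, as in Lemma
\ref{lem:string}(ii). Then
\begin{equation} \label{eq:mxy}
\mu = 1 + y, \qquad m' = \beta - m^2 \alpha .
\end{equation}
For two schedules we use the entire function
\begin{equation} \label{eq:E}
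\cE(\lambda) = T_{21} \tilde T_{22} - T_{22} \tilde T_{21}
= \Delta \tilde \Delta \, (\tilde g - g)/s .
\end{equation}
We need three lemmas. The first is a rule of signs of classical type, compare
P\'olya and Szeg\H{o} \cite[Part V]{PS}.

\begin{lemma} \label{lem:zeros}
Let $H(s) = \sum_{k \geq 1} e_k s^k$ with real $e_k$ and
$\sum k |e_k| < \infty$. If $n \geq 2$ and $\sum_k e_k (\log k)^j = 0$ for
$0 \leq j < n$, then $H$ has at least $n$ distinct zeros in $(0,1]$.
\end{lemma}

\begin{proof}
We have $H(1) = 0$, so $|H(e^{-v})|$ is at most a multiple of
$\min(v, e^{-v})$. Therefore the identity
\[
\int_0^\infty H(e^{-v}) v^{z-1} \dd v = \Gamma(z) \sum_k e_k k^{-z}
\]
extends from $\re z > 0$ to $\re z > -1$. The right side vanishes at $z = 0$ to
order at least $n-1$. Hence
$\int_0^\infty H(e^{-v}) p(\log v) v^{-1} \dd v = 0$ for all polynomials $p$ of
degree at most $n-2$. If $H$ had at most $n-2$ zeros in $(0,1)$, some such $p$
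would make the integrand positive almost everywhere.
\end{proof}

Let $\ell = \int_0^1 \sqrt{bd}$. In the \emph{normal clock}
$\ell^{-1} \int_0^t \sqrt{bd}$ the product of the rates is the constant
$\ell^2$. Passing to this clock leaves $T$ unchanged, and keeps a schedule in
$\cF$ if $\Lambda$ is enlarged. In the normal clock $\alpha = \ell/\zeta$ and
$\beta = \ell \zeta$, where $\zeta = m \sqrt{b/d}$. Write $\lambda = \kappa^2$
with $\re \kappa \geq 0$, and
\[
D = \begin{pmatrix} 1 & 0 \\ 0 & \kappa \end{pmatrix}, \qquad
\Sigma_1 = \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix}, \qquad
\Sigma_3 = \begin{pmatrix} 1 & 0 \\ 0 & -1 \end{pmatrix}.
\]
The second lemma is a Liouville--Green expansion with an explicit error.

\begin{lemma} \label{lem:wkb}
For a schedule in $\cF$, in the normal clock, and for $\kappa \neq 0$
\begin{equation} \label{eq:growth}
\| D^{-1} \Phi(t) \Phi(t')^{-1} D \| \leq K e^{\ell |t-t'| \re \kappa} .
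\end{equation}
There is a constant $K_1 \geq 1$ such that for $\re \kappa \geq K_1$
\[
D^{-1} \Phi(t) D = U(t) e^{\ell \kappa t \Sigma_3} U(0)^{-1}, \qquad
U(t) = \sum_{j=0}^{r-1} U^{(j)}(t) \kappa^{-j}
+ O\Big( \frac{|\kappa|^{1-r}}{\re \kappa} \Big).
\]
The matrices $U^{(j)}$ are bounded, do not depend on $\kappa$, and satisfy
\[
\Sigma_3 U^{(j)} \Sigma_1 = (-1)^j U^{(j)}, \qquad
U^{(0)} = \begin{pmatrix} \zeta^{-1/2} & \zeta^{-1/2} \\
\zeta^{1/2} & -\zeta^{1/2} \end{pmatrix}.
\]
For these $\kappa$ all entries of $U$ and $U^{-1}$, as well as
\begin{equation} \label{eq:T21}
\kappa^{-1} e^{-\ell \kappa} T_{21}
= U(1)_{21} \big( U(0)^{-1} \big)_{11} + O(e^{-2 \ell \re \kappa}),
\end{equation}
are bounded and bounded away from zero.
\end{lemma}

\begin{proof}
Write a solution of the system in \eqref{eq:Phi} as
$D U^{(0)} (f_+, f_-)^\top$, and put $q = \zeta'/(2\zeta)$, which has $r-1$
bounded derivatives. Then
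\[
f_+' = \ell \kappa f_+ + q f_-, \qquad f_-' = q f_+ - \ell \kappa f_- ,
\]
and Gronwall's inequality gives \eqref{eq:growth}. The ratio $R = f_-/f_+$
satisfies
\begin{equation} \label{eq:ric}
R' = -2 \ell \kappa R + q (1 - R^2).
\end{equation}
Put $R^*(t,\kappa) = \sum_{j=1}^{r-1} R_j(t) \kappa^{-j}$, where
$2 \ell R_1 = q$ and $2 \ell R_{j+1} = -R_j' - q \sum_{0<i<j} R_i R_{j-i}$.
Then $R_j$ has $r-j$ bounded derivatives, and $R^*$ solves \eqref{eq:ric} up to
an error $O(|\kappa|^{1-r})$. Let $R$ solve \eqref{eq:ric} with
$R(0) = R^*(0,\kappa)$. As long as $|R - R^*| \leq 1$,
\[
|R - R^*|' \leq -(2 \ell \re \kappa - K) |R - R^*| + K |\kappa|^{1-r} .
\]
So if $K_1$ is large, $R$ exists on $[0,1]$ and
$R - R^* = O(|\kappa|^{1-r}/\re \kappa)$.

The ratio $S = f_+/f_-$ satisfies \eqref{eq:ric} with $-\kappa$ in place of
$\kappa$. Solving backward from $S(1) = R^*(1,-\kappa)$, we get the same bound
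for $S - R^*(\cdot, -\kappa)$. We obtain the two solutions
$e^{\ell \kappa t + \int_0^t qR} (1,R)^\top$ and
$e^{-\ell \kappa t + \int_0^t qS} (S,1)^\top$, and set
\[
U = U^{(0)} \begin{pmatrix} 1 & S \\ R & 1 \end{pmatrix}
\begin{pmatrix} e^{\int_0^t qR} & 0 \\ 0 & e^{\int_0^t qS} \end{pmatrix}.
\]
Expanding gives the $U^{(j)}$. Their symmetry holds because
$\kappa \mapsto -\kappa$ exchanges the expansions of $R$ and $S$. The last
assertion follows from $U = U^{(0)} + O(1/\re \kappa)$, after enlarging $K_1$.
\end{proof}

For large $J$ consider the arc
$\cA = \{ \kappa : |\kappa| = J, \ \re \kappa \geq \sqrt J \}$. A function on
$\cA$ is \emph{negligible} if it is $O(J^{1-r}/\re \kappa)$. It is a
\emph{symbol} if it differs by a negligible function from
$\sum_{j=0}^{r-1} c_j \kappa^{-j}$ for some constants $c_j = O(1)$. For
matrices both notions are meant entrywise.

Negligible functions are $O(J^{-1/2})$, so sums and products of symbols are
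symbols. So are the reciprocal and the logarithm of a symbol whose $c_0$ is
bounded away from zero. A symbol is negligible if and only if
$c_j = O(J^{j-r})$ for all $j$. Indeed, on $|\arg \kappa| \leq \pi/4$
negligible means $O(J^{-r})$, and all norms on polynomials of degree less than
$r$ in $J/\kappa$ are equivalent.

\begin{lemma} \label{lem:circle}
Let $F$ be analytic on the closed disc $|\lambda| \leq J^2$, with $F = O(J)$ on
its boundary. Suppose that $F(\kappa^2) - \sum_{j=-1}^{r} c_j \kappa^{-j}$ is
negligible, where $c_j = O(J^{j+1})$. Then $c_j = O(J^{j-r})$ for $j \neq 0$,
and $c_0 - F(0) = O(J^{-r})$. In particular, $F(\kappa^2) - F(0)$ is
negligible.
\end{lemma}

\begin{proof}
Put $z = \kappa^2/J^2$ and $p = 2r+2$. For $|\kappa| = J$ we have
$|1+z| = 2 \re \kappa / J$, so $|1+z|^p = O(J^{-r-1})$ outside $\cA$. Hence on
the whole unit circle
\begin{equation} \label{eq:circle}
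(1+z)^p \big( F(J^2 z) - c_0 \big)
= \sum_{j \neq 0} c_j J^{-j} (1+z)^p z^{-j/2} + O(J^{-r}),
\end{equation}
with the principal square root. The left side belongs to the disc algebra,
which is a closed subspace of the continuous functions on the circle.

The continuous functions $(1+z)^p z^{-j/2}$, $j = -1, 1, \ldots, r$, are
linearly independent modulo this subspace. Indeed, suppose that a combination
with coefficients $a_j$ equals a function $G$ of the disc algebra on the
circle. By reflection the equality persists in the slit disc. Thus
$\sum a_j v^{-j} = G(v^2) (1+v^2)^{-p}$ is even and regular at $v = 0$, which
forces all $a_j$ to vanish.

On the finite dimensional span of these functions the quotient norm is
equivalent to the largest coefficient. So \eqref{eq:circle} gives
$c_j J^{-j} = O(J^{-r})$ for $j \neq 0$. Then the left side of
\eqref{eq:circle} is $O(J^{-r})$ on the circle, and hence at $z = 0$.
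\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The distance is bounded on $\cF$, so we may assume that $n$ is large. We put
both schedules in their normal clocks. By \eqref{eq:growth} the entries of $T$
and $\tilde T$ are at most $e^{K|\kappa|}$ for $|\kappa| \geq 1$.

\smallskip
\emph{Step 1. The function $\cE$ is small on a large disc.}
Let $L_1, \ldots, L_n$ be the Lagrange basis polynomials for the nodes
$\log 1, \ldots, \log n$. The nodes are at least $1/n$ apart, so the absolute
values of the coefficients of $L_k$ add up to at most $n^{2n}$. Hence
$a_k = \E L_k(\log Z) - \E L_k(\log \tilde Z)$ satisfies
$|a_k| \leq n^{-4n}$. By the interpolation formula,
\[
H(s) = g(s)^{x_0} - \tilde g(s)^{x_0} - \sum_{k=1}^n a_k s^k
\]
meets the assumptions of Lemma \ref{lem:zeros}. The entire function
$(\Delta \tilde \Delta)^{x_0} H(1-\lambda)$ therefore has $n$ zeros in $[0,1]$,
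and it is at most $e^{Kn}$ on $|\lambda| = n^2$. Dividing out the zeros and
using the maximum principle, we see that it is at most $e^{Kn} (n^2-1)^{-n}$ on
$[0,1]$.

Since $|\Delta|, |\tilde \Delta| \geq 1$, it follows that
$|g^{x_0} - \tilde g^{x_0}| \leq e^{Kn} n^{-2n}$ on $[0,1]$. A cell never
divides with probability at least $1/K$, so $g, \tilde g \geq 1/K$ for
$s \in [1/2, 1]$. By \eqref{eq:E}, $|\cE| \leq n^{-n}$ on $[0,1/2]$.

Interpolate $\cE$ at $\lceil n/4 \rceil$ equally spaced points spanning
$[0,1/2]$, and let $|\lambda| \leq \epsilon n^2$ for a small constant
$\epsilon$. The interpolating polynomial is at most
$n \cdot n^{3n/4} \cdot n^{-n}$ in modulus. By Hermite's formula on the circle
of radius $n^2$, the remainder is at most $e^{Kn} (2\epsilon)^{n/4}$. So
$|\cE(\lambda)| \leq e^{-n}$ if $\epsilon$ is small enough. Taking for $J$ a
sufficiently small constant multiple of $n$, we obtain
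\begin{equation} \label{eq:small}
|\cE(\lambda)| \leq e^{-K_0 J}, \qquad |\lambda| \leq 4 J^2 ,
\end{equation}
where the constant $K_0$ is as large as we wish.

\smallskip
\emph{Step 2. The lengths are close.}
As in the method of spectral mappings (see Freiling and Yurko \cite{FY}),
consider $P(t) = \Phi(t) \tilde \Phi(t)^{-1}$. In this step $t = 1$, so
$P_{21} = \cE$. By \eqref{eq:small}, $P_{11} P_{22} = 1 + P_{12} \cE$ has no
zero in $|\lambda| \leq 4J^2$. Thus $F = \log P_{22}$ is analytic there, with
$F(0) = 0$ and $\re F \leq KJ$. The Borel--Carath\'eodory inequality gives
$F = O(J)$ for $|\lambda| \leq J^2$.

We have $T_{21} = \cE \tilde T_{11} + P_{22} \tilde T_{21}$. By \eqref{eq:T21}
and \eqref{eq:small}, $e^{-(\ell - \tilde \ell)\kappa} P_{22}$ is a symbol
whose constant term is bounded away from zero. Hence on $\cA$ the function $F$
is the sum of $(\ell - \tilde \ell) \kappa$, a symbol, and a constant in
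$2\pi \ii \mathbb{Z}$, which must be $O(J)$. Lemma \ref{lem:circle} yields
\begin{equation} \label{eq:ell}
\ell - \tilde \ell = O(J^{-r-1}).
\end{equation}

\emph{Step 3. A bound for $P(t)$.}
Let $|\kappa| = J$ and $B(t) = D^{-1} P(t) D$. For $\re \kappa \geq K_1$ put
$V(t) = U(t)^{-1} \tilde U(t)$. By Lemma \ref{lem:wkb},
\[
B(t) = U(t) W(t) \tilde U(t)^{-1}, \qquad
W(t) = e^{\ell \kappa t \Sigma_3} V(0) e^{-\tilde \ell \kappa t \Sigma_3} .
\]
By \eqref{eq:ell} the diagonal entries of $W(t)$ are those of $V(0)$ times
$1 + O(J^{-r})$, so they are bounded, and they are symbols. Moreover,
\begin{equation} \label{eq:off}
W_{12}(t) = e^{(\ell + \tilde \ell) \kappa t} V_{12}(0), \qquad
W_{21}(t) = e^{-(\ell + \tilde \ell) \kappa t} V_{21}(0).
\end{equation}
In particular $W_{21}(t)$ is bounded, and $W_{21}(1)$ is negligible. In the
identity
\[
\cE/\kappa = B_{21}(1) = \sum_{i,j} U(1)_{2i}\, W_{ij}(1)
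\big( \tilde U(1)^{-1} \big)_{j1}
\]
the coefficient of $W_{12}(1)$ is bounded away from zero. Solving for
$W_{12}(1)$ and using \eqref{eq:small}, we find that it is bounded for
$\re \kappa \geq K_1$, and that it is a symbol. So $B(1)$ is a symbol. As
$|W_{12}(t)| \leq |W_{12}(1)|$, every $B(t)$ is bounded for
$\re \kappa \geq K_1$. By \eqref{eq:growth} it is bounded for
$0 \leq \re \kappa \leq K_1$ as well.

\smallskip
\emph{Step 4. The strings are close.}
Suppose that $B(t)$ is a symbol. We apply Lemma \ref{lem:circle} to the four
entire functions
\[
P_{11} = B_{11}, \quad P_{22} = B_{22}, \quad
J P_{12} = \frac{J}{\kappa} B_{12}, \quad
\frac{J P_{21}}{\lambda} = \frac{J}{\kappa} B_{21} .
\]
Their values at $\lambda = 0$ are $1$, $1$, $J(x(t) - \tilde x(t))$ and
$J(y(t) - \tilde y(t))$, and for the last two $c_0 = 0$. We conclude that
$B(t) - I$ is negligible, and that
\begin{equation} \label{eq:xy}
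|x(t) - \tilde x(t)| + |y(t) - \tilde y(t)| = O(J^{-r-1}).
\end{equation}

By Step 3 this applies to $t = 1$, so $W(1) - V(1)$ is negligible. The symmetry
in Lemma \ref{lem:wkb} shows that the coefficients of the symbol $V(t)$ satisfy
$\Sigma_1 V^{(j)} \Sigma_1 = (-1)^j V^{(j)}$. Thus the coefficients of
$V_{12}(t)$ and $V_{21}(t)$ agree up to sign, and if one of these two entries
is negligible, so is the other.

Since $W_{21}(1)$ is negligible, so are in turn $V_{21}(1)$, $V_{12}(1)$ and
$W_{12}(1)$. By \eqref{eq:off} every $W_{12}(t)$ is negligible, including
$W_{12}(0) = V_{12}(0)$. Then $V_{21}(0)$ is negligible, and so is every
$W_{21}(t)$. Therefore $B(t)$ is a symbol uniformly in $t$, and \eqref{eq:xy}
holds on all of $[0,1]$.

Finally, by \eqref{eq:mxy}, $\mu - \tilde \mu = y - \tilde y$ and
\[
m - \tilde m = y - \tilde y - \int_0^t (m^2 - \tilde m^2) \dd x
- \int_0^t \tilde m^2 \dd (x - \tilde x).
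\]
The last integral is $O(J^{-r-1})$ by partial integration. Gronwall's
inequality gives $m - \tilde m = O(J^{-r-1})$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We first choose $\eta$ small and then $n_0$ large. The constants below depend
on neither.

\smallskip
\emph{Step 1. Reduction to a moment problem.}
Let $\ell = 1 + \delta$. All norms refer to $[0,\ell]$. For a real bounded $f$
with $\|f\|_1$ small, let $\phi$ solve
\begin{equation} \label{eq:phi}
\phi' = 2 \sinh \phi - 2 f, \qquad \phi(\ell) = 0 .
\end{equation}
Then $\|\phi\|_\infty \leq K \|f\|_1$. With $z = \ell (1-t)$ take the schedule
$b(t) = \ell e^{\phi(z)}$, $d(t) = \ell e^{-\phi(z)}$. By \eqref{eq:back}, as
a function of $z$ the quantity $w = e^{-\phi} (s/u - 1)$ satisfies
\[
w' = 2 f w - w^2 + \lambda, \qquad w(0) = 0,
\]
and $w(\ell) = T_{21}/T_{22}$. This extends analytically to a neighborhood of
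$\lambda = 0$. For $\lambda = -k^2$ with small real $k$, the solution is
$w = -k \im \Xi / \re \Xi$, where
\[
\Xi' = \ii k \Xi - f \overline{\Xi}, \qquad \Xi(0) = 1 .
\]
The schedule $\tilde b = \tilde d \equiv 1$ corresponds to $\delta = 0$ and
$f = 0$, with final value $e^{\ii k}$. Therefore $\cE$ vanishes at 0 to order
at least $n$, provided that $\im (e^{-\ii k} \Xi(\ell))$ vanishes at $k = 0$ to
order $2n+1$.

Iterating the equation for $e^{-\ii k z} \Xi$ gives
\[
e^{-\ii k \ell} \Xi(\ell) = 1 + \sum_{j \geq 1} (-1)^j
\int_{\ell > z_1 > \ldots > z_j > 0} f(z_1) \cdots f(z_j)\,
e^{-2 \ii k (z_1 - z_2 + \ldots \pm z_j)} \dd z_1 \cdots \dd z_j .
\]
The alternating sums lie in $[0,\ell]$. So the right side equals
$1 - \int_0^\ell (f + \cR f) e^{-2 \ii k z} \dd z$, where the real function
$\cR f$ collects the terms $j \geq 2$. The $j$th term is multilinear, and it is
dominated by the convolution of the moduli of its arguments, every second one
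reflected. By Young's inequality, if
$\|f\|_1, \|f^*\|_1 \leq \varrho \leq 1/2$, then
\begin{equation} \label{eq:young}
\| \cR f \|_1 \leq 2 \varrho^2, \qquad
\| \cR f - \cR f^* \|_2 \leq 6 \varrho \| f - f^* \|_2 .
\end{equation}
Now
\[
\im (e^{-\ii k} \Xi(\ell)) = \sin k \delta
+ \int_0^\ell (f + \cR f)(z) \sin k (2z - \delta) \dd z .
\]
Let $\cP$ be the span of the $(2z - \delta)^j$ with $j < 2n$ odd, and let $\Pi$
be the orthogonal projection of $L^2[0,\ell]$ onto $\cP$. It is enough to
achieve
\begin{equation} \label{eq:moment}
\int_0^\ell (f + \cR f)\, p = p(0) \qquad \text{for all } p \in \cP .
\end{equation}

\emph{Step 2. An approximate solution.}
By the inequalities of Nikolskii and Markov,
\begin{equation} \label{eq:markov}
\| p^{(j)} \|_\infty \leq K n^{2j+1} \|p\|_2, \qquad p \in \cP, \ 0 \leq j < r.
\end{equation}
Put $v = (2z - \delta)/(2 + \delta)$, which maps $[0,\ell]$ onto $[v_0, 1]$ with
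$v_0 = -\delta/(2+\delta)$. Write $p(z) = Q(v)$, where $Q$ is odd. As
$|v_0| \leq \eta n^{-2}$, Markov's inequality on $[0,1]$ extends the bound
$|Q| \leq K n \|p\|_2$ to $[-1,1]$. By Bernstein's inequality,
$|Q^{(j)}| \leq K n^{j+1} \|p\|_2$ on $[-1/2, 1/2]$ for $j \leq 3$.

Fix an even real Schwartz function $\omega$ with
$\int \omega(\tau) e^{\ii \xi \tau} \dd \tau = 1$ for $|\xi| \leq 2$. Since
$Q(\sin \tau)$ is a trigonometric polynomial of degree less than $2n$,
\[
Q'(0) = -2 \int_0^\infty n^2 \omega'(n \tau) Q(\sin \tau) \dd \tau .
\]
Fix a smooth even $\chi_0$ supported in $[-1,1]$ and equal to 1 near 0. Define
$G$ on $[-1,1]$ by
$G(\sin \tau) = -2 n^2 \omega'(n\tau) \chi_0(\tau) / \cos \tau$. Then
\[
\int_0^1 G Q \dd v = Q'(0) + O(n^{-r} \|p\|_2), \qquad
|G^{(j)}(v)| \leq \frac{K n^{j+2}}{(1 + n|v|)^4}, \quad j < r .
\]
The function $f_0(z) = 2 v_0 G(v)/(2+\delta)$ thus satisfies
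\begin{equation} \label{eq:f0}
\|f_0\|_1 \leq K |\delta| n, \quad
\|f_0\|_2 \leq K |\delta| n^{3/2}, \quad
\int_0^\ell z^2 |f_0| \leq \frac{K |\delta|}{n}, \quad
\|f_0^{(j)}\|_\infty \leq K \eta
\end{equation}
for $j < r$. Furthermore, $\int_0^\ell f_0 p = v_0 \int_{v_0}^1 GQ$ and
$p(0) = Q(v_0)$. Both $v_0 \int_0^{v_0} GQ$ and $Q(v_0) - v_0 Q'(0)$ are
$O(|\delta|^3 n^4 \|p\|_2)$. Hence there is $p_0 \in \cP$ such that
\begin{equation} \label{eq:p0}
p(0) - \int_0^\ell f_0 p = \int_0^\ell p_0 p \quad (p \in \cP), \qquad
\|p_0\|_2 \leq K |\delta| (\delta^2 n^4 + n^{-r}) \leq \eta |\delta| n^{1-r} .
\end{equation}

\emph{Step 3. The exact solution.}
For $f = f_0 + f_1$ with $f_1 \in \cP$, condition \eqref{eq:moment} reads
\begin{equation} \label{eq:fix}
f_1 = p_0 - \Pi \cR (f_0 + f_1).
\end{equation}
On the ball $\|f_1\|_2 \leq |\delta| n^{3/2 - r}$ we have
$\|f\|_1 \leq K |\delta| n \leq K \eta n^{-r}$ and
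$\|f\|_2 \leq K |\delta| n^{3/2}$. By \eqref{eq:young},
\begin{equation} \label{eq:Rf}
\| \cR f \|_1 \leq K \eta |\delta|, \qquad
\| \cR f \|_2 \leq K \eta |\delta| n^{3/2 - r} .
\end{equation}
For small $\eta$ the right side of \eqref{eq:fix} is therefore a contraction of
this ball into itself. Its fixed point is a limit of iterates, hence measurable
in $\delta$. By \eqref{eq:markov}, for $j < r$
\[
\| f_1^{(j)} \|_\infty \leq K n^{2r-1} |\delta| n^{3/2-r} \leq K \eta .
\]
With \eqref{eq:f0} and \eqref{eq:phi} this shows that $\phi$ and its first $r$
derivatives are $O(\eta)$. So the schedule belongs to $\cF$.

\smallskip
\emph{Step 4. The live population.}
From \eqref{eq:phi},
$\phi(z) = 2 \int_z^\ell e^{2(z - z')} f(z') \dd z' + O(\|f\|_1^3)$. With
$h_0(z) = 1 - e^{-2z}$ it follows that
\[
\log m(1) = 2 \int_0^\ell \sinh \phi = 2 \int_0^\ell h_0 f + O(\eta |\delta|).
\]
We have $h_0 = (2z - \delta) + \delta + O(z^2)$. Using \eqref{eq:p0} for
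$p = 2z - \delta$, and \eqref{eq:f0}, we get
$\int h_0 f_0 = -\delta + O(\eta |\delta|)$. Next, $h_0$ is within
$O(|\delta|)$ of a Lipschitz function that is odd about $\delta/2$, so
$\| h_0 - \Pi h_0 \|_2 \leq K/n$ by Jackson's theorem. By \eqref{eq:fix},
\eqref{eq:p0} and \eqref{eq:Rf},
\[
\Big| \int h_0 f_1 \Big| = \Big| \int (p_0 - \cR f)\, \Pi h_0 \Big|
\leq K \big( \|p_0\|_2 + \|\cR f\|_1 + n^{-1} \|\cR f\|_2 \big)
\leq K \eta |\delta| .
\]
Thus $|\log m(1) + 2\delta| \leq K \eta |\delta| \leq |\delta|$.

\smallskip
\emph{Step 5. The total variation distance.}
The function $\cE$ vanishes to order $n$ at 0, and it is at most $e^{Kn}$ on
$|\lambda| = n^2$. By Schwarz's lemma,
$|\cE| \leq e^{Kn} (2/n^2)^n \leq n^{-n}$ for $|\lambda| \leq 2$. By
\eqref{eq:E} and Lemma \ref{lem:string}(ii), $|g - \tilde g| \leq n^{-n}$ on
$|s| = 1$. So corresponding point probabilities differ by at most $n^{-n}$. We
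sum this bound over the values up to $n^{n/2}$. Larger values have probability
$O(n^{-n/2})$ under both laws, because the means are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $M = \log Z + |\varepsilon| + |\varepsilon'|$. Since $\E Z \leq K$, we have
$\E e^M \leq K$. By Jensen's inequality, for $j < n$
\[
\E H_j\big( (a - C) \log 2 \big)^2 \leq \E M^{2j} \leq K (2j)!
\leq K (2n)^{2n} .
\]
As $n^n \leq N^{1/20}$, Chebyshev's inequality gives, for large $N$,
\begin{equation} \label{eq:cheb}
\p \Big( \max_{j < n} |\widehat \nu_j - \nu_j| > n^{-6n}/3 \Big)
\leq \frac{K n 4^n n^{14 n}}{N} \leq N^{-1/4} .
\end{equation}
Outside this event the moments of the fitted and the true schedule differ by at
most $n^{-6n}$. By Proposition \ref{prop:upper} the distance is then
$O(\rho_N)$. Since it is always bounded, the upper bound follows.

For the lower bound take instead $n = \lceil 4 \log N / \log\log N \rceil$, so
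that $N n^{-n/2} \to 0$. Compare $b = d \equiv 1$ with the schedule of
Proposition \ref{prop:lower} for $\delta = \eta n^{-r-1}$. The two values of
$m(1)$ differ by at least $\rho_N/K$. The laws of $(C_1, \ldots, C_N)$ are
within $K N x_0 n^{-n/2} \to 0$ in total variation. Under one of the two
schedules, therefore, any estimator errs by at least half of this difference
with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
Here constants may depend on the model. By Lemma \ref{lem:string}(ii), locally
in $\theta$ the function $g$ is analytic on a disc of radius larger than 1, and
continuously differentiable in $\theta$. So the series for the $\nu_j$ can be
differentiated termwise. If two parameters give the same $\nu_j$ for all $j$,
then by Lemma \ref{lem:zeros} the function $g^{x_0} - \tilde g^{x_0}$ has
infinitely many zeros in $[0,1]$, and hence vanishes. By Theorem
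\ref{thm:id}(ii) and (a) the parameters agree.

We need the infinitesimal version of this fact, which is a form of Borg's
completeness of products of solutions \cite{Borg}. Let a dot denote the
derivative in a fixed direction, and suppose that $\dot \nu_j = 0$ for all $j$.
Lemma \ref{lem:zeros} gives $\dot g = 0$ in the same way, so $T_{22}/T_{21}$
has derivative zero.

We claim that $\Omega(t) = \dot \Phi(t) \Phi(t)^{-1}$ is a polynomial in
$\lambda$. Let $\mathbf f$ and $\mathbf h$ be the solutions of the system in
\eqref{eq:Phi} with $\mathbf f(0) = \mathbf h(1) = (1,0)^\top$. Then
$\mathbf h(0) = (T_{22}, -T_{21})^\top$. The matrix
$\Psi = (\mathbf f, \mathbf h/T_{21})$ therefore has determinant $-1$ and
$\dot \Psi(0) = 0$, whence $\Omega = \dot \Psi \Psi^{-1}$.

Let $\tau = \int_0^t \sqrt{bd}$ and $\re \kappa \geq K_1$. By
\eqref{eq:growth}, \eqref{eq:T21} and variation of constants, the first columns
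of $\Psi$ and $\dot \Psi$ are $O(|\kappa|^K e^{\tau \re \kappa})$, and the
second columns are $O(|\kappa|^K e^{-\tau \re \kappa})$. Each term in an entry
of $\dot \Psi \Psi^{-1}$ has one factor of each kind, so
$\Omega = O(|\kappa|^K)$. For $0 \leq \re \kappa \leq K_1$, $|\kappa| \geq 1$,
this bound follows directly from \eqref{eq:growth} and variation of constants.
Liouville's theorem proves the claim, with a degree bounded in $t$.

The trace of $\Omega$ is zero, and $\Omega_{21} = 0$ at $\lambda = 0$. Put
$\omega_1 = \Omega_{11}$, $\omega_2 = \Omega_{12}$,
$\omega_3 = \Omega_{21}/\lambda$. These vanish at $t = 0$, and
$\Omega' = A \Omega - \Omega A + \dot A$ becomes
\[
\omega_1' = \lambda (\alpha \omega_3 - \beta \omega_2), \qquad
\omega_2' = -2 \alpha \omega_1 + \dot \alpha, \qquad
\omega_3' = 2 \beta \omega_1 + \dot \beta .
\]
Suppose that the highest power of $\lambda$ occurring in the $\omega_i$ is
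positive, and let $\omega_i^*$ be its coefficients. The first equation gives
$\alpha \omega_3^* = \beta \omega_2^*$, and then the other two give
$(\omega_2^* \omega_3^*)' = 0$. Hence $\omega_2^* = \omega_3^* = 0$, and so
$\omega_1^* = 0$, a contradiction.

Thus the $\omega_i$ do not depend on $\lambda$. It follows that
$\omega_1 = 0$, $\omega_2 = \dot x$, $\omega_3 = \dot y$, and
$\xi := \dot x/\alpha = \dot y/\beta$. Clearly $\xi(0) = 0$, and $\xi(1) = 0$
because $1 + y(1) = g'(1)$. We have $\dot \alpha = (\xi \alpha)'$ and
$\dot \beta = (\xi \beta)'$. By \eqref{eq:mxy}, $\dot m$ and $\xi m'$ solve the
same linear equation with initial value 0, so $\dot m = \xi m'$. From
$b = \beta/m$ and $d = \alpha m$ we get $\dot b = (\xi b)'$ and
$\dot d = (\xi d)'$. By (b) the direction is zero.

So at each point of $\Theta$ finitely many of the $\nu_j$ have a derivative of
rank $k$. In a neighborhood of the point they keep this rank and are injective.
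Each pair of distinct points is separated by some $\nu_j$, and so are all
nearby pairs. Compactness of $\Theta \times \Theta$ gives the required $n$.

Write $\nu = (\nu_1, \ldots, \nu_n)$. The inequality
$|\nu(\widehat \theta) - \nu(\theta)| \leq 2 |\widehat \nu - \nu(\theta)|$
gives consistency, and then $\widehat \theta - \theta = O_\p(N^{-1/2})$. If
$\theta$ is interior and $M$ is the Jacobian of $\nu$ at $\theta$, the normal
equations yield
\[
\sqrt N (\widehat \theta - \theta) = (M^\top M)^{-1} M^\top
\sqrt N (\widehat \nu - \nu(\theta)) + o_\p(1).
\]
The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mic}]
Take $\lfloor N^{1/10} \rfloor$ equally spaced concentrations, including both
endpoints, and $\lfloor N^{9/10} \rfloor$ wells at each. By \eqref{eq:cheb} and
Proposition \ref{prop:upper}, with probability $1 - O(N^{-1/8})$ the estimates
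of $\log m_c(1)$ are within $K \rho_N$ of the truth at all grid points. By
\eqref{eq:cross} they then have the correct sign whenever
$|c - \vartheta| > \Lambda K \rho_N$. Let $\widehat \vartheta$ be the first
grid point with a nonpositive estimate, or $1/2$ if there is none. Then
$\E |\widehat \vartheta - \vartheta| = O(\rho_N)$.

For the lower bound let $n = \lceil 4 \log N / \log\log N \rceil$ and
$\delta_0 = \eta n^{-r-1}$. We define one family for each of the values
$\vartheta = \pm \delta_0/4$. For $|c| \leq \delta_0/2$ use the schedule of
Proposition \ref{prop:lower} with $\delta = c - \vartheta$. For other $c$ use
$b \equiv 1$ and $d \equiv 1 + c$. The ratio in \eqref{eq:cross} lies in
$[1,3]$ in the first case and in $[2/3, 2]$ in the second, so both families
belong to $\cG$.

At every concentration the two laws of $C$ are within $K n^{-n/2}$ in total
variation. Coupling the wells one after the other, we see that under any design
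the laws of the whole experiment are within $K N n^{-n/2} \to 0$. The two
values of $\vartheta$ differ by $\delta_0/2 \geq \rho_N/K$, and we conclude as
in the proof of Theorem \ref{thm:rate}.
\end{proof}

\end{document}
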